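# Meeting an Information Quota at Minimum Cost

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A pool of noisy measurements of a Gaussian process is on offer. Each has a price and can be bought once. How cheaply can we buy a prescribed amount of information? The question arises in sensor placement, experimental design and data summarization. It is usually treated as an instance of submodular cover, for which the greedy guarantee is logarithmic and depends on the data. We determine its approximability exactly. Let $\beta^*=1.5422\ldots$ solve $\beta\ln\beta-(\beta-1)\ln(\beta-1)=1$. We give a deterministic polynomial-time algorithm, DET-COVER, that meets the full quota at no more than $\beta^*$ times the optimal cost, for every kernel and all prices. With equal prices, it exceeds the optimal number of measurements by at most $0.543$ times their effective dimension, plus two. We also prove that every factor below $\beta^*$ is NP-hard to achieve, even with equal prices and a constant signal-to-noise ratio.

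## 1. INTRODUCTION

Many selection tasks start from a quality requirement. An agency must reduce its uncertainty about a pollution field by a stated amount, and sensors cost more at some sites than at others. A laboratory needs a confidence ellipsoid of a given volume from as few trials as possible. An analyst wants the smallest summary of a dataset that reaches a given diversity score. In each case, quality is the log-determinant of a kernel submatrix, and we want the cheapest subset that reaches a quota. We call this problem *MIC: Minimum-cost Information Cover*.

The log-determinant in question is monotone and submodular [13], so the standard guarantee for MIC is Wolsey's bound for greedy submodular cover [28], as used in [12, 19]. This bound is the logarithm of a quantity that depends on the instance and can be arbitrarily large. For general submodular functions a logarithm is unavoidable, because Set Cover is a special case [8]. Does Gaussian information inherit this obstacle? To our knowledge, no constant-factor guarantee for MIC was known.

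We show that a constant factor is achievable, and we find the best one. Our algorithm solves a convex relaxation, increases each fractional purchase in proportion to a leverage score, and rounds the result. The rounding gives up no information, and its additional cost is about that of a single item. This matters in a covering problem, where even a tiny shortfall can be expensive to repair.

We first treat equal prices and then arbitrary ones. Finally, we give a reduction from Label Cover that matches the algorithm's constant.

## 2. MIC: PRELIMINARIES

The input consists of items $V=\{1,\dots,n\}$, a rational positive semidefinite matrix $K$, rational costs $c_i>0$ with maximum $c_{\max}$, and a rational number $q$. Write $K_S$ for the principal submatrix on $S$, and put

$$F(S)=\ln\det(I+K_S),\qquad c(S)=\sum_{i\in S}c_i,\qquad Q=\ln q.$$

If $K$ is a prior covariance divided by the noise variance, then $F(S)/2$ is the information gained by measuring $S$. A set is *feasible* if $F(S)\ge Q$. MIC asks for a feasible set of minimum cost, and we denote that cost by $\mathrm{OPT}$. We assume $0<Q\le F(V)$, since otherwise the problem is trivial.

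**Effective Dimension.** The *leverage* of item $i$ in a set $O$ is

$$\ell_i^O=\big(K_O(I+K_O)^{-1}\big)_{ii}\in[0,1).$$

The *effective dimension* of $O$ is $d_{\rm eff}(O)=\sum_{i\in O}\ell^O_i$. It is at most $\min\{|O|,\operatorname{rank}K,F(O)\}$.

**The Constant.** Let $\gamma^*=0.5422\ldots$ be the unique positive solution of

$$\int_{\gamma}^{1+\gamma}\ln s\,ds=0, \tag{1}$$

and let $\beta^*=1+\gamma^*$. Equivalently, $\beta^*\ln\beta^*-\gamma^*\ln\gamma^*=1$. With $w=1/\gamma^*$, this reads

$$\beta^*\ln(1+w)=1+\ln w. \tag{2}$$

The algorithm uses (1), and the lower bound uses (2).

**Determinantal Identities.** Define

$$Z(u)=\det\big(I+\operatorname{diag}(u)K\big)=\sum_{T\subseteq V}\det K_T\prod_{i\in T}u_i .$$

For $p\in[0,1]^n$, the notation $S\sim p$ means that each item $i$ joins $S$ independently with probability $p_i$. Since $\det(I+K_S)=\sum_{T\subseteq S}\det K_T$, we have

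$$\mathbb E_{S\sim p}\det(I+K_S)=Z(p). \tag{3}$$

We also use a standard fact about determinantal point processes [14]. Suppose $\Pr[S]\propto\det L_S$ with $L\succeq0$, and let $H=L(I+L)^{-1}$. Then $0\preceq H\preceq I$, and

$$\operatorname{Cov}(\mathbf 1_{i\in S},\mathbf 1_{j\in S})=H_{ii}\mathbf 1_{i=j}-H_{ij}^2 . \tag{4}$$

## 3. THE UNIFORM COST CASE

In this section every $c_i$ equals one. We keep the costs in the notation so that Section 4 can reuse it.

Our relaxation has two variables per item: a fractional purchase $x_i$ and a leverage $\ell_i$. On the polytope $\mathcal P=\{(x,\ell):0\le\ell_i\le x_i\le1\}$, define

$$\psi(\ell)=\inf_{u>0}\Big[\ln Z(u)-\sum_i\ell_i\ln u_i\Big],\qquad G(x,\ell)=\psi(\ell)+\sum_i\ell_i\ln x_i,$$

with $0\ln0=0$. The function $G$ is concave. It equals $F(O)$ when $x$ is the indicator of $O$ and $\ell$ lists the leverages in $O$.

Rounding is guided by a potential that tracks information and cost together. For a price vector $a$ and a reference cost $C$, let

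$$\Phi_a(p)=\min_{0\le\tau\le\Lambda}\ \ln \mathbb E_{S\sim p}\Big[\det(I+K_S)\,e^{-\tau(a(S)-C)}\Big].$$

Here $\Lambda$ is a rational number between $4(F(V)+1)/c_{\max}$ and twice that value. At an integral point,

$$\Phi_a(\mathbf 1_S)=F(S)-\Lambda\max\{a(S)-C,0\}. \tag{5}$$

A large potential therefore certifies both feasibility and low cost. An item is *fractional* if $0<p_i<1$.

> **Algorithm 1: DET-COVER**
>
> **Input:** kernel $K$, costs $c$, quota $Q$.
>
> 1. **Relax.** Minimize $\sum_i c_i(x_i+\gamma^*\ell_i)$ over $(x,\ell)\in\mathcal P$ subject to $G(x,\ell)\ge Q$.
> 2. **Inflate.** Set $p_i=\min\{1,x_i+\gamma^*\ell_i\}$. Set $a=c$ and fix $C=\sum_i c_ip_i$.
> 3. **Round.** While there are two fractional items $i,j$, replace $(p_i,p_j)$ by a maximizer of $\Phi_a$ on the boundary of the square $[0,1]^2$, holding the other coordinates fixed.
> 4. **Return** $S=\{i:p_i>0\}$.

Each rounding iteration makes at least one coordinate integral. On each side of the square, the maximization is a concave problem in one variable.

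**Size bound.** The guarantee holds against every feasible set.

**Theorem 1.** *With unit costs, DET-COVER can be implemented in deterministic polynomial time. It returns a feasible set $S$ such that, for every feasible $O$,*

$$|S|\le |O|+\gamma^*d_{\rm eff}(O)+2 .$$

All proofs are in the Appendix.

**Interpretation of the Theorem.** The overhead does not depend on the pool size or on the smallest marginal gain. It is governed by the number of directions that the optimal measurements resolve above the noise. When $d_{\rm eff}(O)=o(|O|)$ and $|O|$ grows, the ratio tends to one.

The theorem also covers classical D-optimal design in $\mathbb R^d$ without repetition, by taking a prior precision that is exponentially small in the input length. If some $k$ distinct trials attain a given determinant, the algorithm attains it with at most $k+0.543d+2$ distinct trials.

## 4. NON-UNIFORM COSTS

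The analysis of a rounding iteration requires its two items to have equal prices, at least as large as that of any other fractional item. We arrange this with one modification to Step 3:

> Choose the two fractional items $i,j$ with the largest current prices, where $a_i\ge a_j$. Lower $a_i$ to $a_j$, and then maximize over the boundary of the square.

Lowering a price cannot decrease the potential. The reductions telescope, so the prices understate the true cost by at most $c_{\max}$ in total. To absorb the resulting additive term, we enumerate the four most expensive items of an optimal solution, as is customary for knapsack constraints [27].

**Theorem 2.** *With arbitrary costs, the modified algorithm runs in deterministic polynomial time. It returns a feasible set $S$ such that, for every feasible $O$,*

$$c(S)\le\sum_{i\in O}c_i\big(1+\gamma^*\ell_i^O\big)+2c_{\max}. \tag{6}$$

*Using $O(n^4)$ calls to it, one obtains a feasible set of cost at most $\beta^*\,\mathrm{OPT}$.*

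## 5. A MATCHING LOWER BOUND

The factor in Theorem 2 cannot be improved unless P = NP.

**Theorem 3.** *For every $\beta\in[1,\beta^*)$ there is a positive integer $\lambda$ for which the following problem is NP-hard. The input is a list of rational unit vectors in $\mathbb R^d$. Let $K$ be $\lambda$ times their Gram matrix, and let $q=(1+\lambda)^d$. Distinguish between two cases:*

- *some set of $d$ items is feasible;*
- *no set of at most $\beta d$ items is feasible.*

Since $d_{\rm eff}(O)\le|O|$, the coefficient $\gamma^*$ in Theorem 1 is optimal as well.

The reduction builds each vector by applying two layers of rotations, indexed by the labels of a Label Cover instance. A satisfying labeling yields an orthonormal basis. If no labeling is good, every selection behaves at best like independent random directions, and about $\beta^*d$ of those are needed to match the determinant of a basis.

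## 6. RELATED WORK

**Submodular cover** was analyzed by Wolsey [28]. Log-determinant quotas have been treated in this framework for data summarization [19] and pose-graph design [12]. Those guarantees rest on submodularity alone. Jakkala et al. [11] prove logarithmic hardness for a different Gaussian covering task, in which the posterior variance must be small at every evaluation point.

**Determinant maximization** fixes the number $k$ of items and approximates the determinant. Nikolov [20] obtained the factor $e^{k+o(k)}$, and exponential hardness is known [4, 6]. Li et al. [16] study the version with a prior. Partition and matroid constraints are treated in [3, 21, 26, 29]. These algorithms may return a smaller determinant than the optimum, so they need not meet a quota.

**Rounding of experimental designs** is the closest algorithmic work. Drawing $m$ trials with replacement from a fractional design of weight $k$ in $\mathbb R^d$ multiplies its determinant by $m!/((m-d)!\,k^d)$ in expectation [20, 24]. For $k=d$, this factor reaches one at $m\approx\beta^*d$. Our constant is thus implicit in the special case with repetitions, unit costs and no prior. Lau and Zhou [15] round a design to one that dominates it spectrally, with a cost overhead involving the ambient dimension. For kernels, that dimension can far exceed the size of the optimum. Dereziński et al. [5] use an effective dimension to bound the loss in value at a fixed budget.

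**Capacity and pipage methods** underlie our algorithm. The function $\psi$ is a logarithmic capacity in the sense of Gurvits [10]. Relaxations built from capacities appear in [2, 21, 25], and the substitution that proves our relaxation concave is used in [2]. Rounding two coordinates at a time follows Ageev and Sviridenko [1]. Our potential contains an inner minimization, so the usual convexity argument for pipage rounding is replaced by Lemma 3.

**Label Cover reductions** for coverage problems go back to Feige [8], and we use a hypergraph form similar to that of Dudycz et al. [7]. Rotations take the place of their set systems. The exchange of Haar matrices for signed permutations is the minor-orthogonality technique of Marcus, Spielman and Srivastava [17].

## 7. CONCLUSIONS

Unless P = NP, the best polynomial-time approximation factor for meeting a Gaussian information quota is exactly $\beta^*=1.5422\ldots$. The threshold is the same for equal and unequal prices, and the overhead on an individual instance is controlled by the leverages of its optimum. Our results concern items that each supply one scalar measurement. The implementation relies on the ellipsoid method, and a fast algorithm with the same guarantee remains to be found.

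## APPENDIX

### Proof of Theorems 1 and 2

Theorem 1 is the unit-cost case of (6), so we allow general costs throughout. We first assume that $K\succ0$ and that all optimizations are exact. Both assumptions are removed under "Finite precision" below.

**Lemma 1.** *$G$ is continuous and concave on $\mathcal P$. For every $O$, we have $G(\mathbf 1_O,\ell^O)=F(O)$, where $\ell^O$ is extended by zeros.*

**Proof.** Choose $N_0$ so that all principal minors of $K$ lie in $[2^{-N_0},2^{N_0}]$. The function $v\mapsto\ln Z(e^v)-\langle\ell,v\rangle$ is convex. Its $i$th partial derivative is $\pi_i-\ell_i$, where

$$4^{-N_0}e^{v_i}\le \frac{\pi_i}{1-\pi_i}\le 4^{N_0}e^{v_i}.$$

The derivative therefore lies between $-4^{N_0}e^{-v_i}$ and $4^{N_0}e^{v_i}$. Clipping each coordinate to $[-A,A]$ gives

$$0\le\min_{v\in[-A,A]^n}\big[\ln Z(e^v)-\langle\ell,v\rangle\big]-\psi(\ell)\le n4^{N_0}e^{-A}. \tag{7}$$

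Thus $\psi$ is a uniform limit of continuous functions on $[0,1]^n$. Each term $\ell_i\ln x_i$ is continuous on $\mathcal P$ because $\ell_i\le x_i$.

For $\ell>0$, substitute $u_i=\ell_iz_i$ to obtain

$$G(x,\ell)=\inf_{z>0}\Big[\ln\det\big(I+K^{1/2}\operatorname{diag}(\ell_iz_i)K^{1/2}\big)-\sum_i\ell_i\ln z_i\Big]+\sum_i\ell_i\ln\frac{x_i}{\ell_i}.$$

The first term is an infimum of concave functions of $\ell$. The second is jointly concave. Concavity extends to all of $\mathcal P$ by continuity.

At $\ell=\ell^O$, the infimum defining $\psi$ sends $u_i\to0$ for $i\notin O$. The remaining function is convex in $(\ln u_i)_{i\in O}$. Its gradient vanishes at $u=\mathbf 1_O$, by the definition of leverage. Its value there is $F(O)$. ∎

The next lemma explains the amount of inflation.

**Lemma 2.** *Let $(x,\ell)\in\mathcal P$ and $\gamma\ge\gamma^*$. Put $p_i=\min\{1,x_i+\gamma\ell_i\}$ and $C=\sum_ic_ip_i$. Then $\Phi_c(p)\ge G(x,\ell)$.*

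**Proof.** Fix $\tau$, and set $b_i=1-p_i+p_ie^{-\tau c_i}$ and $u_i=p_ie^{-\tau c_i}/b_i$. By (3), the expression minimized in $\Phi_c(p)$ equals

$$\ln Z(u)+\sum_i(\ln b_i+\tau c_ip_i)=\ln Z(u)+\sum_i\operatorname{kl}(p_i,u_i),$$

where $\operatorname{kl}$ is the binary relative entropy. If $u_i=0$, then $\ell_i=0$. So the definition of $\psi$ and the continuity of $Z$ give $\ln Z(u)\ge\psi(\ell)+\sum_i\ell_i\ln u_i$. Dropping the index, it remains to show that each item satisfies

$$\ell\ln u+\operatorname{kl}(p,u)\ge\ell\ln x .$$

This is immediate if $\ell=0$. It is also immediate if $p=1$, since then $u=1$.

Otherwise $p=x+\gamma\ell>\ell>0$. Use $\operatorname{kl}(p,u)\ge p\ln(p/u)-p+u$ and minimize over $u>0$. The minimum is at $u=p-\ell$, so

$$\ell\ln u+\operatorname{kl}(p,u)\ \ge\ \int_{p-\ell}^{p}\ln s\,ds\ =\ \ell\ln x+\ell\int_{\gamma-1}^{\gamma}\ln(1+\rho s)\,ds,$$

where $\rho=\ell/x\in(0,1]$. The last integral is concave in $\rho$. It vanishes at $\rho=0$ and is nonnegative at $\rho=1$ by (1). Hence it is nonnegative on $[0,1]$. ∎

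We now show that rounding never lowers the potential.

**Lemma 3.** *Let $i,j$ be fractional items with $a_i=a_j>0$, and suppose no fractional item has a larger price. Fix all coordinates other than $p_i,p_j$. Then the maximum of $\Phi_a$ over $(p_i,p_j)\in[0,1]^2$ is attained on the boundary.*

**Proof.** Define

$$W(p_i,p_j,\tau)=\mathbb E_{S\sim p}\big[\det(I+K_S)e^{-\tau a(S)}\big],\qquad f=\ln W+\tau C .$$

The function $W$ is positive and is affine in each of $p_i,p_j$. Let $\nu$ be the distribution of $S\sim p$ reweighted by the expression in brackets, and let $M=\mathbb E_\nu\, a(S)$. Then

$$\partial_\tau f=C-M,\qquad \partial_\tau^2f=\operatorname{Var}_\nu a(S)\ge0. \tag{8}$$

Consider an interior point of the square. Taking a Schur complement with respect to the items with $p_m=1$ shows that $\nu$ is a determinantal point process on the fractional items. By (4),

$$\operatorname{Cov}_\nu\big(\mathbf 1_{i\in S},a(S)\big)=a_iH_{ii}-\sum_{m\text{ fractional}}a_mH_{im}^2\ \ge\ a_i(H-H^2)_{ii}\ \ge\ 0 .$$

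This covariance is the derivative of $M$ with respect to $\ln(p_i/(1-p_i))$. The same argument applies to $j$. For fixed $\tau$, then, $M$ is nondecreasing in each of $p_i,p_j$. By continuity this holds on the closed square. At interior points we also have

$$\partial_{p_i}\partial_{p_j}\ln W=\frac{\operatorname{Cov}_\nu(\mathbf 1_{i\in S},\mathbf 1_{j\in S})}{p_i(1-p_i)p_j(1-p_j)}\le0. \tag{9}$$

The potential is continuous, so it has a maximizer $(s,t)$ on the square. Suppose this point is interior. The variance in (8) is then positive, because two sets differing only in $i$ both have positive probability. So $f(s,t,\cdot)$ has a unique minimizer $\tau^*$ in $[0,\Lambda]$.

By Danskin's theorem, $\Phi_a$ is differentiable at $(s,t)$, with gradient $\nabla_{p_i,p_j}f(s,t,\tau^*)$. This gradient must vanish. Since $W$ is affine in each coordinate,

$$W(p_i,p_j,\tau^*)=W(s,t,\tau^*)+\kappa\,(p_i-s)(p_j-t)$$

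for some constant $\kappa$. By (9), $\kappa\le0$.

Keep $\tau=\tau^*$ and follow the boundary from $(1,t)$ through $(1,0)$ to $(s,0)$. Along this path $(p_i-s)(p_j-t)\le0$, so $W$ is at least its value at $(s,t)$. Monotonicity gives $M(1,t)\ge M(s,t)\ge M(s,0)$. Hence some point $(s',t')$ of the path has $M(s',t')=M(s,t)$.

By (8), the convex functions $f(s',t',\cdot)$ and $f(s,t,\cdot)$ have the same derivative at $\tau^*$. Thus $\tau^*$ minimizes both on $[0,\Lambda]$, and

$$\Phi_a(s',t')=f(s',t',\tau^*)\ge f(s,t,\tau^*)=\Phi_a(s,t).\qquad∎$$

**The additive bound.** Let $O$ be feasible. By Lemma 1,

$$C\le\sum_{i\in O}c_i(1+\gamma^*\ell^O_i).$$

By Lemma 2, the initial potential is at least $Q$. Lowering a price cannot decrease it, because $\tau\ge0$. Neither can a rounding iteration, by Lemma 3.

If one fractional item remains at the end, lower its price to zero for the analysis and then raise its coordinate to one. The potential does not decrease, because $F$ is monotone. We have now reached the indicator of the output $S$. By (5),

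$$F(S)\ge Q,\qquad a(S)\le C+\frac{F(V)}{\Lambda}\le C+\frac{c_{\max}}4 .$$

Let $m_t$ be the largest price of a fractional item before iteration $t$, or zero if there is none. Iteration $t$ lowers one price by at most $m_t-m_{t+1}$. The final reduction equals the last value of $m_t$. All reductions therefore sum to at most $c_{\max}$, and

$$c(S)\le C+\tfrac54c_{\max}. \tag{10}$$

**Finite precision.** Let $D_0$ be a common denominator of $q$ and the entries of $K$. Both $q$ and $\det(I+K_S)$ are multiples of $D_0^{-n}$. So every infeasible set has $F(S)\le Q-D_0^{-n}/q$. Choose a rational $\eta>0$ of polynomial bit length with

$$(2n+3)\eta<\min\{1/8,\ D_0^{-n}/q\}.$$

Run the algorithm on $K+\eta I$, with a rational $\gamma\in[\gamma^*,\gamma^*+1/(8n)]$ in place of $\gamma^*$. The perturbation increases each $F(S)$ by at most $n\eta$ and changes each leverage by at most $\eta$. It also allows $N_0$ to be polynomial in the input length.

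By (7), evaluating $G$ to exponentially small error is a convex minimization over a box of polynomial size. The range of $G$ is polynomially bounded, since $-N_0\ln2\le\psi\le\ln Z(\mathbf 1)$. For each positive multiple $B$ of $c_{\max}/4$ up to $2nc_{\max}$, use the ellipsoid method [9, Chapter 4] to maximize $G$ within $\eta$ over

$$\Big\{(x,\ell)\in\mathcal P:\ \sum_ic_i(x_i+\gamma\ell_i)\le B\Big\}.$$

Take the smallest $B$ whose solution has value at least $Q-2\eta$ when evaluated within $\eta$. This solution has $G\ge Q-3\eta$. By Lemma 1,

$$C\le B\le\sum_{i\in O}c_i(1+\gamma^*\ell_i^O)+\tfrac12c_{\max}. \tag{11}$$

For rounding, the expectation in the potential is a single determinant:

$$W=\det\big(\operatorname{diag}(1-p_m)+\operatorname{diag}(p_me^{-\tau a_m})(I+K)\big).$$

Since $\Lambda c_{\max}$ is polynomially bounded, so is $|\ln W|$. Evaluating $\Phi_a$ is a one-dimensional convex minimization. On a side of the square, $\Phi_a$ is a minimum of logarithms of positive affine functions, and hence is concave. Each iteration can thus be carried out within $\eta$ in polynomial time, using coordinates of polynomial bit length.

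There are at most $n$ iterations. For the original kernel, the output therefore satisfies $F(S)\ge Q-(2n+3)\eta$, which forces it to be feasible. The extra $1$ in the definition of $\Lambda$ absorbs these errors in the derivation of (10). Together, (10) and (11) prove (6), and hence Theorem 1.

**Removing the additive term.** First test all sets of at most four items. Then, for each infeasible four-item set $A$, keep only the items outside $A$ that cost at most $\min_{i\in A}c_i$. On these items use the positive semidefinite kernel

$$K^A=K-K_{\cdot,A}(I+K_A)^{-1}K_{A,\cdot}$$

and the quota $q/\det(I+K_A)$. The Schur complement formula gives

$$\det(I+K_{A\cup T})=\det(I+K_A)\det(I+K^A_T).$$

Run the algorithm on every residual instance that has a feasible set, add $A$ to its output, and return the cheapest feasible set found.

Suppose an optimal $O$ has more than four items, and let $A$ be its four most expensive ones. Then $O\setminus A$ is feasible for the residual instance, whose maximum cost is at most $c(A)/4$. By (6) and $\beta^*>3/2$, the resulting set costs at most

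$$c(A)+\beta^*c(O\setminus A)+\tfrac12c(A)\le\beta^*c(O).\qquad∎$$

### Proof of Theorem 3

Notation introduced in this proof is local to it. Fix $\beta\in[1,\beta^*)$, recall that $w=1/\gamma^*$, and set

$$\eta=\frac{(\beta^*-\beta)\ln(1+w)}{12},\qquad \lambda=\Big\lceil \frac w\eta\Big\rceil,\qquad h=\Big\lceil\frac1\eta\Big\rceil,\qquad \Gamma=\frac{e^{1+4/\eta}}{\eta},\qquad \delta=\frac{\eta}{\Gamma^2h^2}.$$

Note that $\eta<1/12$.

**Theorem 4 (Label Cover [22, 23], in the regular form of [8]).** *For all $\delta>0$ and $h$, the following problem is NP-hard for some constants $L,R$. The input is a simple biregular bipartite graph with constant degrees and right degree at least $h$, with a map $[L]\to[R]$ on each edge. A labeling satisfies an edge if the map sends the left label to the right label. Distinguish instances in which some labeling satisfies all edges (YES) from those in which every labeling satisfies at most a $\delta$ fraction (NO).*

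Let $U$ be the set of left nodes. For each right node and each set of $h$ of its neighbors, create a hyperedge $e$ consisting of those neighbors. It inherits maps $\pi_{e,u}$ for $u\in e$. Let $E$ be the collection of hyperedges. Every $u$ lies in the same constant number $\Delta$ of them.

In a NO instance, every labeling $(\sigma_u)_{u\in U}$ satisfies

$$\sum_{e\in E}\ \sum_{u\ne u'\in e}\mathbf 1\big[\pi_{e,u}(\sigma_u)=\pi_{e,u'}(\sigma_{u'})\big]\le\delta h^2|E|. \tag{12}$$

Indeed, two distinct random neighbors of a right node agree with probability at most the frequency of the most common projected label there. These frequencies average to at most $\delta$.

**Construction.** Let $b$ be a large constant, to be chosen last. Put

$$N=\Delta b,\qquad D=hb,\qquad d=|U|N=|E|D.$$

Give each node $u$ a copy of $\mathbb R^N$, divided into blocks of size $b$ indexed by the hyperedges containing $u$. Give each hyperedge $e$ a copy of $\mathbb R^D$, divided into blocks indexed by its nodes. Let $P_{e,u}:\mathbb R^N\to\mathbb R^D$ copy block $e$ to block $u$ and discard the other blocks.

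We use orthogonal matrices $A_{u,\sigma}$ of order $N$ for $\sigma\in[L]$, and $B_{e,r}$ of order $D$ for $r\in[R]$. We call them *gates*. The items are the triples $(u,\sigma,j)$ with $j\in[N]$. The vector of such an item lies in $\mathbb R^d=\bigoplus_e\mathbb R^D$. Its component at $e\ni u$ is the $j$th column of

$$B_{e,\pi_{e,u}(\sigma)}\,P_{e,u}\,A_{u,\sigma},$$

and its other components are zero. These are unit vectors. If $M_S$ is the sum of their outer products over $S$, then $F(S)=\ln\det(I+\lambda M_S)$.

**Completeness.** Given a satisfying labeling, select all $d$ items $(u,\sigma_u,j)$. All nodes of a hyperedge $e$ project to a common label $r_e$. The matrix of selected vectors is therefore the product of $\bigoplus_eB_{e,r_e}$, a permutation matrix, and $\bigoplus_uA_{u,\sigma_u}$. It is orthogonal, so $F(S)=d\ln(1+\lambda)$. This holds for every choice of gates.

**Soundness for random gates.** Assume from now on that the instance is a NO instance. Let $g_T$ be the Gram determinant of the unit vectors of a set $T$ of items.

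**Lemma 4.** *Let the gates be independent Haar orthogonal matrices, and suppose $b\ge R$ and $\ln(eD)\le\eta D$. For every $T$ with $|T|\le d$ and every $z>0$,*

$$\mathbb E\,g_T\le z^{|T|}e^{d(z-1-\ln z+5\eta)}+e^{-3d}.$$

**Proof.** *Step 1: passing to permutations.* Let $X$ be a random orthogonal matrix of order $k$ whose law is invariant under signed permutations of its rows and of its columns. Then

$$\mathbb E[\det X_{I,J}\det X_{I',J'}]=\mathbf 1[I=I',\,J=J']\Big/\binom{k}{|I|}.$$

The zero cases follow by flipping the sign of a row or column used in only one of the minors. The other case follows from symmetry and the identity $\sum_J(\det X_{I,J})^2=1$.

As a function of any one gate $X$, the matrix of vectors in $T$ has the form $Y_0+Y_1XY_2$. By Cauchy–Binet, its minors are linear combinations of minors of $X$, including the empty minor. So $g_T$ is a quadratic form in the minors of $X$. We may therefore replace the gates, one at a time, by independent uniform signed permutation matrices without changing $\mathbb E\,g_T$.

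Every vector is now a signed coordinate vector. Thus $\mathbb E\,g_T$ is the probability that no two items of $T$ *collide* by ending at the same coordinate.

*Step 2: the first layer.* The gate $A_{u,\sigma}$ sends each of its items to a hyperedge $e\ni u$. We say that the item lands in the *cell* $(e,u,\pi_{e,u}(\sigma))$. There are $|E|hR\le d$ cells. Let $n_\kappa$ be the number of items of $T$ in cell $\kappa$, and let $\mu_\kappa=\mathbb E\,n_\kappa$.

Call a cell *overloaded* if $n_\kappa>\Gamma\mu_\kappa$. Call the first layer *bad* if at least $\eta d$ items land in overloaded cells. The overloaded cells always have total mean at most $d/\Gamma$.

Fix any collection of cells with total mean at most $d/\Gamma$. Different gates are independent, and each gate places its items by sampling without replacement. So the probability that several specified items all land in the collection is at most the product of their individual probabilities. With $s=\lceil\eta d\rceil$, the collection receives at least $s$ items with probability at most

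$$\frac{(d/\Gamma)^s}{s!}\le\Big(\frac{e}{\eta\Gamma}\Big)^s\le e^{-4d}.$$

A union bound over at most $2^d$ collections gives $\Pr[\text{bad}]\le e^{-3d}$.

*Step 3: using soundness.* Fix a first layer that is not bad and does not make a collision certain. Write $n_{e,r}=\sum_un_{e,u,r}$ and $n_e=\sum_rn_{e,r}$. Items entering the same gate $B_{e,r}$ must occupy distinct input coordinates, so $n_{e,u,r}\le b$. We must also have $n_e\le D$. Hence the number $t_u$ of items of $T$ at node $u$ is at most $\Delta D$.

Independently for each $u$, let $\sigma_u$ be the label of a uniformly random item of $T$ at $u$, or an arbitrary label if there is none. Then

$$\mu_{e,u,r}=\frac{t_u}{\Delta}\Pr[\pi_{e,u}(\sigma_u)=r]\le D\Pr[\pi_{e,u}(\sigma_u)=r].$$

Averaging (12) over this random labeling gives

$$\sum_{e,r}\ \sum_{u\ne u'}\mu_{e,u,r}\,\mu_{e,u',r}\le\delta h^2Dd .$$

Split $n_{e,r}=n'_{e,r}+n''_{e,r}$, where the second term counts items in overloaded cells. Then $n_{e,r}^2\le(n'_{e,r})^2+2Dn''_{e,r}$. Expanding $(n'_{e,r})^2$ into diagonal and cross terms yields

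$$\sum_{e,r}n_{e,r}^2\le bd+\Gamma^2\delta h^2Dd+2\eta Dd\le4\eta Dd. \tag{13}$$

*Step 4: the second layer.* Write $(D)_k=D!/(D-k)!$. Each gate $B_{e,r}$ maps its occupied inputs to $[D]$ by an independent uniform injection. The conditional probability of no collision is therefore

$$\prod_e\frac{(D)_{n_e}/D^{n_e}}{\prod_r\big[(D)_{n_{e,r}}/D^{n_{e,r}}\big]}. \tag{14}$$

For $0\le k\le D$,

$$e^{-k^2/D}\le\frac{(D)_k}{D^k}\le eD\,z^ke^{D(z-1-\ln z)}. \tag{15}$$

The lower bound follows from

$$\sum_{i<k}\ln\Big(1-\frac iD\Big)\ge\int_0^k\ln\Big(1-\frac sD\Big)ds=-D\sum_{j\ge2}\frac{(k/D)^j}{j(j-1)}\ge-\frac{k^2}D .$$

The upper bound follows from $(Dz)^{D-k}/(D-k)!\le e^{Dz}$ and $D!\le eD(D/e)^D$.

Insert (15) into (14), and use (13) and $(eD)^{|E|}\le e^{\eta d}$. This gives the first term in the lemma. Bad first layers contribute the second. ∎

Now fix a set $S$ with $|S|\le\beta d\le2d$. We have $\det(I+\lambda M_S)=\sum_{T\subseteq S}\lambda^{|T|}g_T$, and $g_T=0$ when $|T|>d$. Lemma 4 with $z=w/\lambda$ gives

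$$\mathbb E\det(I+\lambda M_S)\le\lambda^d\,e^{d[\beta\ln(1+w)-1-\ln w+w/\lambda+5\eta]}+4^d\lambda^de^{-3d}\le2\lambda^de^{-6\eta d}.$$

The last step uses (2), which gives $\beta\ln(1+w)-1-\ln w=-12\eta$.

Condition on every gate having determinant one. There are at most $d(L+R)/b$ gates, so this multiplies the bound by at most $2^{d(L+R)/b}$. For large $b$, Jensen's inequality shows that independent Haar gates from the special orthogonal groups satisfy

$$\mathbb E\,F(S)\le d(\ln\lambda-5\eta). \tag{16}$$

**Fixing the gates.** It remains to choose gates, deterministically, that work for all $S$ at once. We use the following concentration theorem.

**Theorem 5 ([18, Theorem 5.17]).** *Consider a product of special orthogonal groups, each of order at least $k>2$, with Haar measure and the $\ell_2$-sum of the Frobenius metrics. Every $\theta$-Lipschitz function $f$ satisfies*

$$\Pr\big[|f-\mathbb Ef|\ge t\big]\le2\exp\Big(-\frac{(k-2)t^2}{24\theta^2}\Big).$$

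**Lemma 5.** *For a sufficiently large constant $b$, rational gates can be assigned in deterministic polynomial time so that every $S$ satisfies $F(S)\le\mathbb E\,F(S)+3\eta d$. The expectation is over independent Haar special orthogonal gates.*

**Proof.** For $e\ne e'$ we have $P_{e,u}P_{e',u}^\top=0$. So the sum of the outer products of all items is block diagonal, and each block is a sum of $hL$ projections. Thus $0\preceq M_S\preceq hL\cdot I$ for every $S$ and every choice of gates.

Choose a polynomial $\varphi(t)=\sum_{s=0}^m\varphi_st^s$ within $\eta$ of $\ln(1+\lambda t)$ on $[0,hL]$. It does not depend on $b$, and

$$|F(S)-\operatorname{tr}\varphi(M_S)|\le\eta d. \tag{17}$$

For $s\ge1$, expand $\operatorname{tr}M_S^s$ over closed walks of length $2s$ in the incidence graph of $U$ and $E$, and over the labels used along each walk. There are at most $|E|(h\Delta L)^s$ terms. Each is the trace of a product of $s$ factors of the form

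$$B_{e,r}\,P_{e,u}\,A_{u,\sigma}\,\Pi\,A_{u,\sigma}^\top\,P_{e',u}^\top\,B_{e',r'}^\top. \tag{18}$$

Here $\Pi$ is a diagonal $0/1$ matrix recording which items $(u,\sigma,\cdot)$ belong to $S$.

The incidence graph has bounded degree. Color it greedily, with a number of colors independent of $b$ and of the instance, so that distinct vertices within distance $2m$ have different colors. A *palette* consists of one matrix in $SO(N)$ for each color and each $\sigma\in[L]$, and one matrix in $SO(D)$ for each color and each $r\in[R]$. Every vertex takes its gates from the palette according to its color.

Call a product of at most $m$ factors of the form (18) a *word*, allowing arbitrary palette matrices, block-copying matrices and diagonal $0/1$ matrices. The set of words does not depend on the instance, and it has size $2^{O(b)}$.

A word contains at most $4m$ occurrences of palette matrices, and all its matrices have operator norm at most one. Its trace is therefore a $4m\sqrt{\max\{N,D\}}$-Lipschitz function of the palette. Choose $\zeta>0$, independent of $b$, with

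$$\zeta\sum_{s=1}^m|\varphi_s|(h\Delta L)^s\le\eta .$$

For a Haar random palette, Theorem 5 shows that the trace of a given word deviates from its mean by at least $\zeta b$ with probability $e^{-\Omega(b^2)}$. For large $b$, a union bound gives a palette in which every word deviates by less than $\zeta b$.

These are finitely many strict inequalities. Rational matrices are dense in the special orthogonal groups, by the Cayley transform, so the palette can be taken rational. It is a fixed finite object and is built into the reduction.

Along any one of the closed walks, distinct gates correspond to distinct palette matrices. The mean of its term under a random palette thus equals its mean under fully independent gates. Summing over terms, our fixed gates satisfy

$$\big|\operatorname{tr}\varphi(M_S)-\mathbb E\operatorname{tr}\varphi(M_S)\big|\le\eta b|E|\le\eta d$$

for every $S$. Applying (17) to both the fixed and the random gates proves the lemma. ∎

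By (16) and Lemma 5, every set of at most $\beta d$ items in a NO instance has

$$F(S)\le d(\ln\lambda-2\eta)<d\ln(1+\lambda),$$

and is therefore infeasible. A YES instance has a feasible set of $d$ items. The construction has $Ld$ items and takes deterministic polynomial time, which proves Theorem 3. ∎
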